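# An elementary proof of the Poisson process approximation for spatial logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Baddeley et al. (2010) bounded the Wasserstein distance between a Poisson process and a point process on a compact region whose presence indicators on a finite pixel grid are independent. Their proof imports its key estimate from Stein's method for point processes. We give a short, self-contained proof. The number of occupied pixels is handled by locating the maximum of a ratio of two sequences. Given that number, the occupied pixels are replaced one at a time by independent draws. The hypotheses are no stronger than the original ones, and the constants 2 and 6.5 in the bound become 1 and 3.

**Contents**

1. Introduction
2. Summary of findings
3. Definitions
4. Poisson process approximation
5. Conclusions

Appendix A: Proofs

## 1. Introduction

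This paper concerns the error made in treating a pixel model for spatial point data as a Poisson process. Spatial logistic regression assumes that pixels are occupied independently, with probabilities $p_j$. Baddeley et al. [1, Theorem 3] bounded the approximation error under this assumption alone, in the metric $d_2$ of Barbour and Brown [2]. We regard that bound as the main theorem of [1], since it yields the loglinear Poisson limit on which their study of estimation rests.

The difficult term in the bound is $6.5\max_j p_j$. Coupling the pixels separately gives only $\sum_j p_j^2$, which grows with the size of the region. For the total count, the missing factor $1/\mu$, where $\mu=\sum_j p_j$, was obtained by Le Cam [12], with a better constant due to Barbour and Hall [3]. For the whole process it was obtained by Xia [18]. Ruzankin [15] refined this, showing that the process distance has the same order as the total variation distance between the counts.

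The estimate cited in [1] comes from Xia [19] and Schuhmacher [16]; see also Chen and Xia [7, Section 2]. In that approach one solves a Stein equation using a spatial immigration–death process, and then bounds second differences of the solution. Uniform bounds lose a logarithmic factor. Removing it requires non-uniform bounds [4, 5, 19], such as $3.5/\mu+2.5/(n+1)$ at patterns of $n$ points. Here two direct calculations replace all of this, including the one-dimensional theorem.

The ingredients have precedents. The separation of counts from locations is discussed in [17, Section 4.1], and is used for equal probabilities on a regular grid in [20]. The product-of-odds formula in Lemma 2 is that of rejective sampling [10]. The replacement argument is Lindeberg's, applied to conditional distributions as in Dobrushin [8] and Marton [13]. The inequality of Lemma 1 is known from [3]. Our proof of it combines a covariance identity of the type studied in [6] with a convex comparison going back to Hoeffding [11]. Its monotonicity step is a discrete analogue of a consequence of the density formula in [14], and a related pointwise bound is proved by other means in [9].

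We have not had access to the proofs in [15] and [18]. Our comparison of methods is therefore with the argument used in [1] and presented in [7].

## 2. Summary of findings

### 2.1. Method

Suppose the pixels are occupied independently, and let $p=\max_j p_j$. A Poisson process consists of a Poisson number of independent points. We impose these two properties in turn.

Given the number of occupied pixels and all but one of them, the remaining one is drawn from the unused pixels in proportion to the odds $p_j/(1-p_j)$. This is close to a draw from all the pixels in proportion to $p_j$. Each of $n$ points has weight $1/n$ in the metric, so replacing every point costs only the *average* of these errors. The cost is at most $2p$.

Making the number of points Poisson then costs at most $p$. To show this, we exhibit a sequence of total mass at least $1-p$ that lies below both probability mass functions.

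### 2.2. Plan of paper

Section 3 fixes notation. Section 4 states the results, with Theorem 3, Corollary 4 and Theorem 5 numbered as their counterparts are in [1]. Section 5 comments on scope. All proofs are in Appendix A, and the proof of the main theorem occupies Sections A.1–A.3.

## 3. Definitions

### 3.1. Pixels

Let $W\subset\mathbb R^d$ be compact, and let $\boldsymbol X$ be a finite point process on $W$, not necessarily simple. A *pixel grid* is a partition of $W$ into nonempty Borel sets $S_1,\dots,S_J$. Write $a_j$ for the volume of $S_j$, and put
$$a=\max_j a_j,\qquad \delta=\max_j\operatorname{diam}S_j .$$
Let $N_j=\boldsymbol X(S_j)$, $Y_j=\mathbb I\{N_j>0\}$ and $p_j=\mathbb EY_j$. The set of occupied pixels is $I=\{j:Y_j=1\}$, and its size is $T=\sum_jY_j$. Put $T_j=T-Y_j$, $p=\max_jp_j$ and $\mu=\sum_jp_j$. When $\mu>0$, define
$$\nu_j=\frac{p_j}{\mu},\qquad \theta=\frac1\mu\sum_jp_j^2\le p .$$

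### 3.2. Metrics

Let $\varepsilon_u$ be the unit mass at $u$. For two patterns of $n\ge1$ points in $W$, set
$$d_1\Big(\sum_{i=1}^n\varepsilon_{x_i},\sum_{i=1}^n\varepsilon_{y_i}\Big)=\min_\tau\frac1n\sum_{i=1}^n\min\big(1,\|x_i-y_{\tau(i)}\|\big),$$
where $\tau$ ranges over permutations. Patterns of different sizes are at distance 1, and two empty patterns are at distance 0. For point process distributions $P$ and $Q$,
$$d_2(P,Q)=\sup_f\Big|\int f\,dP-\int f\,dQ\Big|,$$
where $f$ ranges over functions that are 1-Lipschitz for $d_1$. Since $d_1\le1$, we may assume $0\le f\le1$.

For distributions on a countable set, the total variation distance is
$$d_{\rm TV}(\rho,\nu)=\sum_j(\nu_j-\rho_j)^+=1-\sum_j\min(\rho_j,\nu_j).$$
If a function takes values in an interval of length $c$, its expectations under $\rho$ and $\nu$ differ by at most $c\,d_{\rm TV}(\rho,\nu)$.

We write $\mathscr L$ for the law of a random element, $\operatorname{Pois}(\mu)$ for the Poisson distribution with mean $\mu$, and $\operatorname{Pois}(\boldsymbol\lambda)$ for the law of the Poisson process with expectation measure $\boldsymbol\lambda$.

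## 4. Poisson process approximation

### 4.1. Number and location of the occupied pixels

**Lemma 1.** *If the $Y_j$ are independent and $\mu>0$, then $d_{\rm TV}(\mathscr L(T),\operatorname{Pois}(\mu))\le\theta$.*

Consider a function $F$, with values in $[0,1]$, of finite lists of labels from $\{1,\dots,J\}$. Lists may be empty or contain repetitions. Call $F$ *admissible* if it is symmetric, and if changing one entry of a list of length $n$ changes $F$ by at most $1/n$. By symmetry, $F(I)$ is well defined.

**Lemma 2.** *Suppose the $Y_j$ are independent and $0<p<1$. Let $U_1,U_2,\dots$ be independent labels with distribution $\nu$, independent of the $Y_j$. Then, for every admissible $F$,*
$$\big|\mathbb EF(I)-\mathbb EF(U_1,\dots,U_T)\big|\le p+\theta .$$

These lemmas are proved in Appendices A.1 and A.2.

### 4.2. The general bound

**Theorem 3.** *Let $\boldsymbol X$ be a finite point process on the compact set $W$, whose presence indicators $Y_1,\dots,Y_J$ on some pixel grid are independent. For every finite measure $\boldsymbol\lambda$ on $W$,*
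$$d_2\big(\mathscr L(\boldsymbol X),\operatorname{Pois}(\boldsymbol\lambda)\big)\le\delta+\mathbb P\{\exists j:N_j>1\}+\sum_j|\boldsymbol\lambda(S_j)-p_j|+3\max_jp_j. \tag{1}$$
*In particular, when $\boldsymbol\lambda$ is the expectation measure of $\boldsymbol X$,*
$$d_2\big(\mathscr L(\boldsymbol X),\operatorname{Pois}(\boldsymbol\lambda)\big)\le\delta+\sum_j\big(\mathbb EN_j-\mathbb P\{N_j=1\}\big)+3\max_j\mathbb EN_j. \tag{2}$$

The proof is in Appendix A.3. Inequalities (13) and (14) of [1] are (1) and (2) with $2\delta$ in place of $\delta$ and $6.5$ in place of $3$.

### 4.3. Fine-pixel limits and spatial logistic regression

In the next two statements, $\boldsymbol X^{(m)}$ is a sequence of finite point processes on $W$, each with its own pixel grid. The index $m$ is omitted from pixel quantities. The grids need not be nested.

**Corollary 4.** *Suppose that each $\boldsymbol X^{(m)}$ has independent presence indicators and an intensity $\lambda^{(m)}$, and that $\lambda^{(m)}\to\lambda$ in $L^1(W)$. If $\delta\to0$ and $\sum_j(\mathbb EN_j-\mathbb P\{N_j=1\})\to0$, then $\boldsymbol X^{(m)}$ converges in distribution to the Poisson process with intensity $\lambda$.*

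**Theorem 5.** *Let $\boldsymbol Z:W\to\mathbb R^k$ be continuous, fix $\boldsymbol\beta\in\mathbb R^k$, and put $\lambda(u)=\exp(\boldsymbol\beta^{\rm T}\boldsymbol Z(u))$. Suppose that each $\boldsymbol X^{(m)}$ has independent presence indicators satisfying*
$$\log\frac{p_j}{1-p_j}=\log a_j+\boldsymbol\beta^{\rm T}\boldsymbol z_j,$$
*where $\boldsymbol z_j$ is a value of $\boldsymbol Z$ on $S_j$ or its average over $S_j$. If $\delta\to0$ and $\mathbb P\{\exists j:N_j>1\}\to0$, then $\boldsymbol X^{(m)}$ converges in distribution to the Poisson process with intensity $\lambda$.*

Both are deduced in Appendix A.4, along the lines of [1].

### 4.4. The Bernoulli process estimate

Before passing to $\max_jp_j$, the proof in [1] uses a bound of $6.5\,\theta$ for a Bernoulli process. We do not need an estimate of that form, but the same method supplies one (Appendix A.5).

**Lemma 6.** *If the $Y_j$ are independent and $\mu>0$, then for any $\gamma_1,\dots,\gamma_J\in W$,*
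$$d_2\Big(\mathscr L\big(\textstyle\sum_jY_j\varepsilon_{\gamma_j}\big),\operatorname{Pois}\big(\sum_jp_j\varepsilon_{\gamma_j}\big)\Big)\le4\theta .$$

## 5. Conclusions

For independent pixels, the bound of [1] can be proved, with smaller constants, without a Stein equation or any earlier approximation theorem. The only properties of Poisson processes used are superposition and the construction from a Poisson number of independent points. Stein's method retains the advantage of extending to weakly dependent pixels, as noted in [1]. No such extension is claimed here.

## Appendix A: Proofs

### A.1. Number of occupied pixels

*Proof of Lemma 1.* For $k\ge0$ put
$$b_k=\mathbb P\{T=k\},\qquad \pi_k=e^{-\mu}\frac{\mu^k}{k!},\qquad h_k=\mathbb E\big[(\mu-T)\,\mathbb I\{T\le k\}\big].$$
Since $Y_j$ is independent of $T_j$,
$$\mathbb E\big[(p_j-Y_j)\,\mathbb I\{T\le k\}\big]=p_j(1-p_j)\,\mathbb P\{T_j=k\}=p_j\,\mathbb P\{T=k,\ Y_j=0\}.$$
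Summing over $j$ shows that $0\le h_k\le\mu b_k$ and $\sum_kh_k=\mu(1-\theta)$. It therefore suffices to prove that $h_k\le\mu\pi_k$ for all $k$, because then $\sum_k\min(b_k,\pi_k)\ge1-\theta$.

For $k\ge1$ we have $h_k-h_{k-1}=(\mu-k)b_k$ and $k\pi_k=\mu\pi_{k-1}$. Hence
$$\frac{h_k}{\pi_k}-\frac{h_{k-1}}{\pi_{k-1}}=\frac{kh_k-\mu h_{k-1}}{k\pi_k}=\frac{(\mu-k)(\mu b_k-h_k)}{k\pi_k}.$$
This is nonnegative for $k\le\mu$ and nonpositive for $k>\mu$. So $h_k/\pi_k$ is largest at $r=\lfloor\mu\rfloor$, and only that index needs checking.

Let $M=\sum_jM_j$, where the $M_j$ are independent Poisson variables with means $p_j$. A convex function $\varphi$ satisfies $\varphi(n)\ge\varphi(0)+n(\varphi(1)-\varphi(0))$ for all integers $n\ge0$, so $\mathbb E\varphi(M_j)\ge\mathbb E\varphi(Y_j)$. Apply this to translates of $s\mapsto(\mu-s)^+$, replacing the $Y_j$ by the $M_j$ one at a time. We obtain
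$$h_r=\mathbb E(\mu-T)^+\le\mathbb E(\mu-M)^+=\sum_{k=0}^r(\mu-k)\pi_k=\mu\pi_r,$$
since the last sum telescopes. $\square$

### A.2. Location of occupied pixels

*Proof of Lemma 2.* List $I$ in uniformly random order as $V_1,\dots,V_T$, independently of the $U_i$. When $T=0$, both lists in the lemma are empty. Fix $n\ge1$ with $\mathbb P\{T=n\}>0$, condition on $T=n$, and write $\mathbb E_n$ for the conditional expectation. The probability that $(V_1,\dots,V_n)$ equals a given list $(j_1,\dots,j_n)$ of distinct labels is proportional to $w_{j_1}\cdots w_{j_n}$, where $w_j=p_j/(1-p_j)$.

Fix $i\le n$, condition further on all $V_l$ and $U_l$ with $l\ne i$, and put $A=\{V_l:l\ne i\}$. Then $U_i$ still has distribution $\nu$. The distribution $\rho$ of $V_i$ vanishes on $A$, and for $j\notin A$,
$$\rho_j=\frac{w_j}{\sum_{l\notin A}w_l}\ge\frac{p_j}{\mu/(1-p)}=(1-p)\nu_j. \tag{3}$$
Consequently
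$$d_{\rm TV}(\rho,\nu)=\sum_j(\nu_j-\rho_j)^+\le p+\nu(A). \tag{4}$$

For $0\le l\le n$, let $H_l=F(V_1,\dots,V_l,U_{l+1},\dots,U_n)$. Under the conditioning above, $H_i$ and $H_{i-1}$ are the values at $V_i$ and $U_i$ of one fixed function, whose range lies in an interval of length $1/n$. By (4) and the inclusion $A\subset I$,
$$\big|\mathbb E_n(H_i-H_{i-1})\big|\le\frac{p+\mathbb E_n\nu(I)}{n}.$$
Sum over $i$, average over $n$, and use $\mathbb E\nu(I)=\sum_j\nu_jp_j=\theta$. $\square$

### A.3. The general bound

*Proof of Theorem 3.* Since $d_2\le1$, we may assume $p<1$. Choose probability measures $\sigma_j$ on $S_j$ such that $\boldsymbol\lambda=\sum_j\boldsymbol\lambda(S_j)\sigma_j$. Let $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ be Poisson processes with expectation measures $\boldsymbol\lambda$ and $\sum_jp_j\sigma_j$ respectively.

Given a 1-Lipschitz $f$ with values in $[0,1]$, define
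$$F(j_1,\dots,j_n)=\int f\Big(\sum_{i=1}^n\varepsilon_{u_i}\Big)\,\sigma_{j_1}(du_1)\cdots\sigma_{j_n}(du_n).$$
On the empty list, $F$ is the value of $f$ on the empty pattern. Moving one of $n$ points changes $f$ by at most $1/n$, so $F$ is admissible.

If every $N_j\le1$, matching points in the same pixel gives $|f(\boldsymbol X)-F(I)|\le\delta$. Hence
$$|\mathbb Ef(\boldsymbol X)-\mathbb EF(I)|\le\delta+\mathbb P\{\exists j:N_j>1\}. \tag{5}$$

If $\mu>0$, put $g(n)=\mathbb EF(U_1,\dots,U_n)\in[0,1]$. The process $\boldsymbol\Pi'$ consists of $M\sim\operatorname{Pois}(\mu)$ independent points with distribution $\sum_j\nu_j\sigma_j$, so $\mathbb Ef(\boldsymbol\Pi')=\mathbb Eg(M)$. By Lemmas 2 and 1,
$$|\mathbb EF(I)-\mathbb Ef(\boldsymbol\Pi')|\le|\mathbb EF(I)-\mathbb Eg(T)|+|\mathbb Eg(T)-\mathbb Eg(M)|\le p+2\theta\le3p. \tag{6}$$
If $\mu=0$, then $I$ and $\boldsymbol\Pi'$ are almost surely empty, and the left side of (6) is zero.

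Finally, construct $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ by adding independent Poisson processes to a common one with expectation measure $\sum_j\min(p_j,\boldsymbol\lambda(S_j))\,\sigma_j$. The probability that they differ is at most the expected number of added points. Thus
$$|\mathbb Ef(\boldsymbol\Pi')-\mathbb Ef(\boldsymbol\Pi)|\le\sum_j|\boldsymbol\lambda(S_j)-p_j|. \tag{7}$$

Adding (5)–(7) proves (1). Inequality (2) follows from $p_j\le\mathbb EN_j$ and
$$\mathbb P\{\exists j:N_j>1\}+\sum_j(\mathbb EN_j-p_j)\le\sum_j\big(\mathbb EN_j-\mathbb P\{N_j=1\}\big), \tag{8}$$
which is the union bound. $\square$

### A.4. Fine-pixel limits

The metric $d_1$ generates the usual weak topology on finite point patterns [19, Proposition 4.2]. By the portmanteau theorem for bounded Lipschitz functions, convergence in $d_2$ therefore implies convergence in distribution. In both proofs we take $\boldsymbol\lambda(du)=\lambda(u)\,du$ and show that the right side of (1) tends to zero. Note that $\delta\to0$ implies $a\to0$.

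*Proof of Corollary 4.* Put $\eta=\|\lambda^{(m)}-\lambda\|_1$, so that $\sum_j|\boldsymbol\lambda(S_j)-\mathbb EN_j|\le\eta\to0$. By (8), the two middle terms of (1) total at most $\eta+\sum_j(\mathbb EN_j-\mathbb P\{N_j=1\})$, which tends to zero. Also $p\le\eta+\max_j\boldsymbol\lambda(S_j)\to0$, because $\lambda$ is integrable and $a\to0$. $\square$

*Proof of Theorem 5.* Let $K=\max_W\lambda$, and let $\omega$ be the modulus of continuity of $\lambda$. The odds $w_j=a_j\exp(\boldsymbol\beta^{\rm T}\boldsymbol z_j)$ and the mass $\boldsymbol\lambda(S_j)$ both lie between $a_j\inf_{S_j}\lambda$ and $a_j\sup_{S_j}\lambda$. Hence
$$|\boldsymbol\lambda(S_j)-w_j|\le a_j\,\omega(\delta),\qquad 0\le w_j-p_j\le w_j^2\le K^2a\,a_j,\qquad p\le Ka.$$
Writing $|W|$ for the volume of $W$, the right side of (1) is at most
$$\delta+\mathbb P\{\exists j:N_j>1\}+|W|\,\omega(\delta)+K(K|W|+3)\,a,$$
which tends to zero. $\square$

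### A.5. The Bernoulli process estimate

*Proof of Lemma 6.* Fix a 1-Lipschitz $f$ with values in $[0,1]$, and take $F(j_1,\dots,j_n)=f(\sum_i\varepsilon_{\gamma_{j_i}})$. The two expectations to be compared are continuous in $(p_j)$, so we may assume $p<1$.

In the proof of Lemma 2, let $\nu'$ be $\nu$ conditioned on the complement of $A$. The formula for $\rho$ in (3), with $w_l\ge p_l$, gives $(1-p_j)\rho_j\le\nu'_j$. Therefore (4) can be replaced by
$$d_{\rm TV}(\rho,\nu)\le d_{\rm TV}(\rho,\nu')+d_{\rm TV}(\nu',\nu)\le\sum_jp_j\rho_j+\nu(A).$$
The sum is the conditional mean of $p_{V_i}$. After summing over $i$ and averaging over $n$ as before, the term $p$ in Lemma 2 becomes
$$\sum_jp_j\,\mathbb E\frac{Y_j}{T}=\sum_jp_j^2\,\mathbb E\frac1{1+T_j}, \tag{9}$$
with the convention $0/0=0$. For $l\ne j$,
$$p_l\,\mathbb E\frac1{1+T_j}\le p_l\,\mathbb E\frac1{1+T_j-Y_l}=\mathbb E\frac{Y_l}{T_j}.$$
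The right sides sum over $l\ne j$ to at most 1, and $p_j\,\mathbb E(1+T_j)^{-1}\le1$. Hence $\mu\,\mathbb E(1+T_j)^{-1}\le2$, and (9) is at most $2\theta$. The argument for (6), with $\sigma_j=\varepsilon_{\gamma_j}$, now gives $4\theta$ in place of $p+2\theta$. $\square$
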